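# Calibrated and Efficient Bayesian Inference with Urn-Rectified AI Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet process prior centered at synthetic data from a predictive model can shorten credible intervals, but the shorter intervals need not cover. Choi and O'Hagan (2026) rectify the synthetic law with labeled data and prove that the posterior is asymptotically Gaussian. Their theorem assumes sample splitting, a three times differentiable loss and a fixed relative prior strength, and it does not give frequentist coverage. We construct a rectifier from Pólya urns that removes these restrictions. For every predictive model and every sequence of prior sample sizes, the posterior and the sampling error of its center have the same Gaussian limit, both for nonsmooth risk minimizers and uniformly over Donsker classes. The limit is semiparametrically efficient once the prior sample size reaches the number of unlabeled points, and no rectifier can lower this threshold to first order. In finite samples the base measure is exactly unbiased, and credible intervals for quantiles and bounded means have coverage error $O(n^{-1/2})$ without smoothness assumptions. We also show that a rectifier fitted only once cannot be both reliable and more precise than the Bayesian bootstrap, and that bootstrap quantile mapping is calibrated only when a certain correlation equals $1/2$.

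## 1 Introduction

When labels are expensive and covariates are cheap, a trained model can supply many imputed observations. O'Hagan and Ročková (2025) use their distribution as the center of a Dirichlet process (DP) prior. A prior strong enough to shorten credible intervals also passes the model's errors on to the posterior. Choi and O'Hagan (2026) therefore correct, or *rectify*, the synthetic law with labeled data before using it.

Their main result (their Theorem 3.1) says that, given a rectifier fitted on a separate sample, the posterior of a smooth risk minimizer is Gaussian around its own center. Their Theorem 3.2 shows that the error of the rectifier displaces this center. When the two samples are of comparable size, the displacement is generally as large as the posterior spread, so coverage of the true parameter is left open. Their experiments also reuse the labels, refit the rectifier at each draw and estimate quantiles, none of which is covered by these theorems.

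In this article we ask for one posterior on the data-generating law that is calibrated for all regular targets, holds out no labels, and extracts all the information in the predictions. Some natural rectifiers provably fail, so the choice of rectifier has to be part of the theorem.

We make the following contributions. In Section 3 we define the urn rectifier and prove a Bernstein–von Mises theorem with exact asymptotic coverage and efficient variance (Theorem 3.1). We then prove finite-sample statements on bias, variance and coverage (Theorem 3.2), and lower bounds for arbitrary rectifiers (Theorem 3.3). In Section 4 we compute the limiting coverage of the default procedure of Choi and O'Hagan.

## 2 Preliminaries: Rectified AI Priors

We observe independent pairs $Z_i=(X_i,Y_i)\sim P_0$, $i\le n$, in a standard Borel space, and independent unlabeled covariates $X_{n+1},\dots,X_{n+N}$ from the same population. Write $\mathcal D$ for all the data, $P_n$ for the labeled empirical law, and $Ph=\int h\,dP$. The target is a risk minimizer $\theta_0=\theta(P_0)$, where $\theta(P)$ is a measurable choice from $\arg\min_{\theta\in\Theta}P\ell_\theta$.

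A model trained elsewhere gives a prediction $S=s(X)$. The raw AI base measure is the empirical law of the synthetic pairs $(X_j,s(X_j))$, $j>n$. We assume only that $s$ is measurable. We use $S$ to order the observations and therefore take it to be real. A vector of predictions and covariates can be encoded as a real number by a Borel injection, which leaves conditional expectations unchanged.

A *rectified AI posterior* $\Pi$ with prior sample size $\alpha=\gamma n$ is sampled in two stages. First a base measure $P_\eta$ is drawn from some conditional law given $\mathcal D$, called the *rectifier*. Then
$$
P^*\mid\mathcal D,P_\eta\ \sim\ \mathrm{DP}\Big(n+\alpha,\ \frac{nP_n+\alpha P_\eta}{n+\alpha}\Big),\qquad \theta^*=\theta(P^*). \tag{2.1}
$$
The rectifier is *fixed* if $P_\eta$ is a function of $\mathcal D$. Under sample splitting, only $n'<n$ labels enter the update, and $n'$ replaces $n$ in (2.1). The theory of Choi and O'Hagan concerns fixed rectifiers with splitting, while their recommended algorithm is randomized and has $n'=n$. Throughout, $z=\Phi^{-1}(1-\beta/2)$.

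## 3 The Urn-Rectified Base Measure

We replace each synthetic pair by a labeled pair with a similar prediction. Drawing the replacements from Pólya urns makes the base measure vary by the amount needed for calibration.

Let $\alpha,N\ge1$ and $2\le K\le\sqrt n$ be integers, and put
$$r=2K-1,\qquad M=n+\min(\alpha,N).$$

1. Order the observations by $S$, breaking ties with independent uniform variables, which we include in $\mathcal D$. Among $Z_1,\dots,Z_r$, call those of ranks $2,4,\dots,2K-2$ the *anchors*. They cut the remaining observations into blocks $C_1,\dots,C_K$. Each block contains at least one labeled point.
2. Start urn $k$ with all the labeled pairs in $C_k$. For $j=n+1,\dots,M$, replace the $j$th synthetic pair by a uniform draw from the urn of its block. Return the drawn pair to the urn together with a copy.
3. If $\alpha>N$, make $\alpha-N$ further draws of this kind from a single urn started with all $M$ pairs. Let $P_\eta$ be the empirical law of the $\alpha$ draws.

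The urns need not be simulated. Let $M_k$ be the number of the first $M$ observations that lie in $C_k$. We show in Appendix A.1 that (2.1) has the same law as
$$
P^*=\sum_{i\text{ anchor}}\omega_i\delta_{Z_i}+\sum_{k=1}^KW_kQ_k,\qquad(\omega,W)\sim\mathrm{Dirichlet}(1,\dots,1,M_1,\dots,M_K). \tag{3.1}
$$
Here $Q_k$ is a Bayesian bootstrap of the labeled pairs in $C_k$, and $(\omega,W),Q_1,\dots,Q_K$ are independent given $\mathcal D$. Thus $\Pi$ is also the result of updating the Bayesian bootstrap, by Bayes' rule, with the block memberships of $X_{n+1},\dots,X_M$. Put $\hat P=\mathbb E[P^*\mid\mathcal D]$ and $\hat\theta=\theta(\hat P)$.

### 3.1 Theory

We use only standard conditions for asymptotic normality of the labeled-data estimator (compare van der Vaart, 1998, Theorem 5.23). They allow nonconvex losses and the check loss, and they do not involve the predictive model. Proofs are in Appendix A.

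**Assumption 1.**

(a) $\Theta\subset\mathbb R^d$ is compact, $\ell_\theta$ is continuous in $\theta$, and $P_0\sup_\theta|\ell_\theta|<\infty$. The minimizer $\theta_0$ is unique and interior.

(b) Near $\theta_0$, $|\ell_\theta-\ell_{\theta'}|\le L\|\theta-\theta'\|$ for a function $L$ with $P_0L^2<\infty$. The loss is $P_0$-almost surely differentiable at $\theta_0$, with gradient $g$.

(c) $P_0(\ell_{\theta_0+u}-\ell_{\theta_0})=\frac12u^\top Ju+o(\|u\|^2)$ with $J$ positive definite.

**Theorem 3.1.** *Use the urn rectifier. Let $n\to\infty$ and $K\to\infty$ with $K\le\sqrt n$, and let $\alpha$ and $N$ vary in any way such that $n/M\to\pi\in[0,1]$. Define*
$$\Gamma(f,h)=\mathbb E\,\mathrm{Cov}(f,h\mid S)+\pi\,\mathrm{Cov}\big(\mathbb E[f\mid S],\mathbb E[h\mid S]\big).$$

*(a) Under Assumption 1, with $\Sigma=J^{-1}\Gamma(g,g)J^{-1}$,*
$$
\sqrt n(\hat\theta-\theta_0)\rightsquigarrow\mathcal N(0,\Sigma),\qquad \sqrt n(\theta^*-\hat\theta)\mid\mathcal D\rightsquigarrow\mathcal N(0,\Sigma)\ \text{ in probability}.
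$$
*Hence the equal-tailed $1-\beta$ credible interval for $c^\top\theta_0$ has coverage tending to $1-\beta$ whenever $c^\top\Sigma c>0$.*

*(b) Let $\mathcal F$ be a countable $P_0$-Donsker class and $\mathbb G$ the tight centered Gaussian process on $\mathcal F$ with covariance $\Gamma$. In $\ell^\infty(\mathcal F)$,*
$$
\sqrt n(\hat P-P_0)\rightsquigarrow\mathbb G,\qquad\sqrt n(P^*-\hat P)\mid\mathcal D\rightsquigarrow\mathbb G\ \text{ in probability}.
$$

Conditional convergence is in the bounded Lipschitz metric, and countability only avoids measurability questions. The theorem allows $\gamma\to0$ and $\gamma\to\infty$ at any rate.

The matrix $\Sigma$ never exceeds the labeled-only covariance $J^{-1}\mathrm{Cov}(g)J^{-1}$. For $\alpha\ge N$ it is the semiparametric efficiency bound given $n$ labeled pairs and $N$ further predictions (Robins et al., 1994; Chen et al., 2008). If $S$ encodes all of $X$, it is the bound given all the data.

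The next result holds at every sample size. Its first part concerns the score discrepancy $(P_0-P_\eta)g$, which drives the centering bias in Choi and O'Hagan's expansion.

**Theorem 3.2.** *Use the urn rectifier, with any $P_0$, $s$, $n$, $N$, $\alpha$ and $2\le K\le\sqrt n$.*

*(a) For every $h\in L_2(P_0)$,*
$$\mathbb E[P_\eta h]=\mathbb E[\hat Ph]=P_0h,\qquad\mathrm{Var}(\hat Ph)\le\frac{\mathrm{Var}_{P_0}(h)}{n-2K+2}.$$

*(b) Let $0<t<1$. If $0\le h\le1$ and $\mathbb E\,\mathrm{Var}(h\mid S)\ge\kappa>0$, then*
$$\Big|\Pr\big\{\Pi(P^*h\le P_0h)\le t\big\}-t\Big|\le\frac{C}{\sqrt n},$$
*where $C$ depends only on $t$ and $\kappa$. Either inequality inside the braces may be made strict.*

By (a), the score discrepancy has mean exactly zero, and a useless model costs at most $2K-2$ labels in the estimation of a mean. By (b), equal-tailed intervals for $P_0h$ have coverage $1-\beta+O(n^{-1/2})$, uniformly in $P_0$, $s$, $N$ and $\alpha$ subject to the variance condition. An error of this order already occurs for the Bayesian bootstrap of a binomial proportion.

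The same bound holds for the $\tau$-quantile $\theta_0$ of an outcome with a continuous distribution function, and no density is needed. Indeed, for $h=1\{Y\le\theta_0\}$, the lower $\tau$-quantile $\theta^*$ of $Y$ under $P^*$ satisfies $\theta^*\le\theta_0$ exactly when $P^*h\ge P_0h$.

We now show that both a large prior sample size and a randomized rectifier are necessary.

**Theorem 3.3.** *Consider (2.1) with any rectifier, with or without splitting, and with nonrandom total mass $a=n'+\alpha\to\infty$. Let $E$ be an event with $\theta_0=P_0(E)\in(0,1)$.*

*(a) If the posterior of $P^*(E)$ is consistent, then every interval of posterior probability at least $1-\beta$ has length at least $(2z-o_p(1))\sqrt{\theta_0(1-\theta_0)/a}$.*

*(b) Suppose $E$ is independent of $X$ under $P_0$. Let $\Pr_\theta$ refer to data from $\theta P_0(\cdot\mid E)+(1-\theta)P_0(\cdot\mid E^c)$. If the rectifier is fixed and $n/a\to\rho<1$, then the equal-tailed $1-\beta$ interval $I_n$ for $P^*(E)$ satisfies*
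$$\limsup_n\int_0^1\Pr\nolimits_\theta(\theta\in I_n)\,d\theta\le2\Phi(z\sqrt\rho)-1<1-\beta.$$

For an event determined by $S$, the efficient variance is $\theta_0(1-\theta_0)/(n+N)$. So, when the limits exist, Theorems 3.1 and 3.3(a) show that some rectifier is calibrated and efficient for all targets *if and only if*
$$\lim\frac n{n+\alpha}\le\lim\frac n{n+N}.$$
Below this threshold the urn rectifier remains calibrated and attains the bound in (a) for such events.

Fixed rectifiers fail at every strength. If $\lim n/a<1$, they undercover by (b). If $\lim n/a\ge1$, then by (a) their intervals for probabilities are asymptotically no shorter than those of the Bayesian bootstrap. For example, with $n'=n$ and $\gamma=1$, nominal 90% intervals have limiting average coverage below 76% in the model of (b), whatever the fixed rectifier.

## 4 Rectifier Comparison

Randomization alone does not give calibration. The default of Choi and O'Hagan draws a nonparametric bootstrap sample of the labeled data for each posterior draw. It then maps each prediction $S$ to $(F^\dagger)^{-1}(G^\dagger(S))$, where $F^\dagger$ and $G^\dagger$ are the empirical distribution functions of $Y$ and $S$ in that sample.

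**Proposition 4.1.** *Suppose $Y$ and $S$ have continuous distribution functions, with $\tau$-quantiles $\theta_0$ and $\tilde\theta$. Let $\varrho$ be the correlation of $1\{Y\le\theta_0\}$ and $1\{S\le\tilde\theta\}$. If $\gamma>0$ is fixed and $N/n\to\infty$, the equal-tailed $1-\beta$ interval for $\theta_0$ under bootstrap quantile mapping has limiting coverage*
$$2\Phi\left(z\sqrt{\frac{1+\gamma+2\gamma^2(1-\varrho)}{1+2\gamma(1+\gamma)(1-\varrho)}}\right)-1.$$
*This is below $1-\beta$ if $\varrho<1/2$, equal to it if $\varrho=1/2$, and above it if $\varrho>1/2$.*

**Example 4.2 (Quantile estimation).** At $\gamma=1$ and $\varrho=0$, the 90% intervals from quantile mapping have limiting coverage of about 86%. Suppose $Y$ has a density $f$ that is positive and continuous at $\theta_0$. The urn rectifier then has limiting coverage 90% for every $\varrho$, and
$$\Sigma=\frac{\tau(1-\tau)-(1-\pi)\,\mathrm{Var}\{\Pr(Y\le\theta_0\mid S)\}}{f(\theta_0)^2}.$$

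**Practical guidelines.** Take $\alpha\ge N$ and sample from (3.1). The posterior is the same for all such $\alpha$, so the prior strength needs no tuning. Each draw requires one weighted optimization over the $n$ labeled points, and the same weights serve every loss and every type of outcome. A larger $K$ resolves the predictions more finely, at the worst-case cost given in Theorem 3.2(a).

## 5 Related Work

O'Hagan and Ročková (2025) prove a Gaussian limit for DP priors with $\alpha$ proportional to $n$, and Li et al. (2026) prove one for moment condition models. In this regime both limits are centered at the parameter of a mixture of the true and synthetic laws. Choi and O'Hagan (2026) introduce rectification and raise the question of propagating its uncertainty in a fully Bayesian way. Sert et al. (2025) prove a Bernstein–von Mises theorem for semi-supervised means through debiasing and cross-fitting. Yiu et al. (2023) correct a posterior with the influence function of a chosen functional. Our posterior needs no cross-fitting and no correction specific to the target. For the ordinary Bayesian bootstrap and DP posterior, limits over Donsker classes are due to Præstgaard and Wellner (1993) and Ray and van der Vaart (2021).

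With fixed strata, samplers of the form (3.1) are classical. See the Bayesian bootstrap imputation of Rubin and Schenker (1986), the finite-population bootstrap of Lo (1988), and the Pólya posterior of Ghosh and Meeden (1997). Cutting at order statistics goes back to Tukey (1947), and Gupta and Ramdas (2021) condition on the cut points to avoid splitting in histogram binning. We use these ideas. What we add is the identification of (3.1) as a rectified AI posterior at every prior sample size, and its theory for a growing number of data-dependent blocks. Our finite-sample proof uses Stein's method, which Rosa (2026) also applies to Bernstein–von Mises theorems.

In prediction-powered inference (Angelopoulos et al., 2023), stratification is used by Fisch et al. (2024) and, in Bayesian form, by Hofer et al. (2024). Ji et al. (2025) reach the efficiency bound for a given target by cross-fitting a consistent regression of its score. Van der Laan and van der Laan (2026) avoid splitting for means and obtain the best variance among monotone transformations of $S$. Chen et al. (2026) attain the bound for a supplied set of moments and justify bootstrap intervals for linear projections. Theorem 3.1 attains the unrestricted bound for all targets with one posterior.

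## 6 Conclusion

With the urn rectifier, the rectified AI posterior is calibrated at every prior sample size, and it is efficient for all targets whenever any rectified posterior can be. Its base measure is exactly unbiased even though the labels are reused. No assumption on the accuracy of the predictive model is needed.

**Limitations and future work.** The positive results concern this particular rectifier, and they require unlabeled covariates from the same population as the labeled ones. Efficiency is pointwise in $P_0$ and may be approached slowly if $S$ encodes many variables. The coverage rate is proved for bounded means and quantiles, and extending it to general risk minimizers remains open. We report no numerical experiments.

## A Proofs

Constants $c,C>0$ may change from line to line. The symbols $o_p$ and $O_p$ refer to the joint law of the data and the posterior draw.

### A.1 Representation and block structure

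**Proof of (3.1).** Let $z_1,\dots,z_j$ be Pólya draws from an urn with initial measure $\nu$. Averaging the DP with parameter measure $\nu+\sum_i\delta_{z_i}$ over the draws gives the DP with parameter measure $\nu$, because this averages a posterior over its predictive law (Blackwell and MacQueen, 1973). So step 3 does not change the law of $P^*$, and we may omit it.

Given the draws of step 2, the masses of the anchors and blocks have the Dirichlet law in (3.1), whatever was drawn. They are independent of the normalized restrictions of $P^*$ to the blocks, which are independent DPs. Applying the same averaging in each block gives (3.1). ∎

Give the unlabeled points their unobserved labels, so that $Z_1,\dots,Z_M$ are i.i.d., and let $P_M$ be their empirical law. Let $U$ be the probability integral transform of $S$, randomized by the tie-breaker. It is uniform, it induces our ordering, and $\mathbb E[h\mid U]=\mathbb E[h\mid S]$ for integrable $h(X,Y)$. We treat $U$ as a coordinate of $Z$. Then
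$$C_k=\{U_{(2k-2)}<U<U_{(2k)}\},$$
where $U_{(j)}$ are the order statistics of $U_1,\dots,U_r$, with $U_{(0)}=0$ and $U_{(r+1)}=1$.

Put $p_k=P_0(C_k)$ and $R_k=P_0(\cdot\mid C_k)$, and let $n_k$ count the labeled points in $C_k$. Let $\mathcal A$ be generated by the indices and values of the anchors. Let $\mathcal G$ be generated by $\mathcal A$ and the block memberships of $Z_1,\dots,Z_M$. We use three elementary facts.

- Each $p_k$ is $\mathrm{Beta}(2,2K-2)$, with density at most $4K^2p$ at $p$.
- Given $\mathcal A$, the points $Z_{r+1},\dots,Z_M$ are i.i.d. $P_0$. Each block contains exactly one of $Z_1,\dots,Z_r$.
- Given $\mathcal G$, the non-anchors are independent, and those in $C_k$ have law $R_k$.

The last two facts imply
$$\mathbb E\sum_k\mathrm{Var}_{R_k}(h)\le\mathbb E\sum_{i\le r}(h(Z_i)-P_0h)^2=r\,\mathrm{Var}_{P_0}(h). \tag{A.1}$$

To treat $P^*$ and $\hat P$ together, let $\xi_1,\xi_2,\dots$ be either i.i.d. standard exponential and independent of everything else, or all equal to one. Define
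$$\mathbb B_q=\frac{\sum_{i\le q}\xi_i\delta_{Z_i}}{\sum_{i\le q}\xi_i},\qquad V_k=\mathbb B_n(C_k),\qquad W_k=\mathbb B_M(C_k),\qquad Q_k=\mathbb B_n(\cdot\mid C_k).$$
Let $P^\xi$ be the measure in (3.1) with these $W_k,Q_k$ and with $\omega_i=\xi_i/\sum_{j\le M}\xi_j$. A sum of i.i.d. exponentials is independent of its proportions. Hence exponential weights give $P^\xi=P^*$, and unit weights give $P^\xi=\hat P$.

Let $\mathcal H$ be generated by $\mathcal G$, the anchors' weights $\xi_i$, and the sums of the $\xi_i$ over the labeled members and over the unlabeled members of each block. Given $\mathcal H$, the signed measures $D_k=Q_k-R_k$ are independent and centered, and
$$P^\xi=\mathbb E[\mathbb B_M\mid\mathcal H]+\sum_kW_kD_k,\qquad\mathbb B_n=\mathbb E[\mathbb B_n\mid\mathcal H]+\sum_kV_kD_k. \tag{A.2}$$

**Lemma A.1.** *For $0<\delta\le1/3$, let $\Omega_\delta\in\mathcal H$ be the event that $|V_k/p_k-1|\le\delta$ and $|W_k/p_k-1|\le\delta$ for all $k$. Then $\Pr(\Omega_\delta^c)\le C_\delta n^{-1/2}$. On $\Omega_\delta$ we have $|W_k/V_k-1|\le3\delta$.*

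*Proof.* We may assume that $n$ is large enough that $r/n\le\delta/8$. Let $q\in\{n,M\}$. Given $\mathcal A$, the variable $\sum_{i\le q}\xi_i1\{Z_i\in C_k\}$ is the sum of one weight and $q-r$ i.i.d. nonnegative variables with mean $p_k$ and $j$th moment at most $j!\,p_k$. By Bernstein's inequality it is within $\delta qp_k/3$ of $qp_k$, except with probability $Ce^{-c\delta^2np_k}$. With the same exceptional probability, $\sum_{i\le q}\xi_i$ is within $\delta q/3$ of $q$. The density bound gives $\mathbb Ee^{-xp_k}\le4K^2/x^2$. Therefore $\Pr(\Omega_\delta^c)\le C_\delta K^3/n^2\le C_\delta n^{-1/2}$. The last claim follows from $2\delta/(1-\delta)\le3\delta$. ∎

### A.2 Proof of Theorem 3.1

Write $\Omega=\Omega_{1/3}$, $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu f|$, and $\mathbb G_q^\xi=q^{-1/2}\sum_{i\le q}\xi_i(\delta_{Z_i}-P_0)$. The first lemma transfers maximal inequalities for i.i.d. data to $P^\xi$, with constants that do not depend on $K$.

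**Lemma A.2.** *For every countable $\mathcal F\subset L_1(P_0)$,*
$$\mathbb E\big[\|P^\xi-P_0\|_{\mathcal F}1_\Omega\big]\le M^{-1/2}\,\mathbb E\|\mathbb G_M^\xi\|_{\mathcal F}+4n^{-1/2}\,\mathbb E\|\mathbb G_n^\xi\|_{\mathcal F}.$$

*Proof.* The function $t\mapsto\mathbb E[\|\sum_kt_kV_kD_k\|_{\mathcal F}\mid\mathcal H]$ is convex on $[0,2]^K$, so it is largest at a vertex. Adding independent centered terms cannot decrease an expected norm, so it is largest at $(2,\dots,2)$. On $\Omega$ we have $W_k/V_k\le2$. By (A.2) and Jensen's inequality,
$$\mathbb E\Big[\Big\|\sum_kW_kD_k\Big\|_{\mathcal F}1_\Omega\Big]\le2\,\mathbb E\Big\|\sum_kV_kD_k\Big\|_{\mathcal F}\le4\,\mathbb E\|\mathbb B_n-P_0\|_{\mathcal F}.$$
Also $\mathbb E\|\mathbb E[\mathbb B_M\mid\mathcal H]-P_0\|_{\mathcal F}\le\mathbb E\|\mathbb B_M-P_0\|_{\mathcal F}$. Finally, $\sum_{i\le q}\xi_i$ is independent of $\mathbb B_q$ and has mean $q$, so $\mathbb E\|\mathbb B_q-P_0\|_{\mathcal F}=q^{-1/2}\mathbb E\|\mathbb G_q^\xi\|_{\mathcal F}$. ∎

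**Lemma A.3.** *Let $h\in L_2(P_0)$ and $m=\mathbb E[h\mid S]$. In the regime of Theorem 3.1,*
$$\sqrt n(P^\xi-P_0)h=\sum_{i\le M}\xi_i\chi_i+o_p(1),\qquad\chi_i=\frac{1\{i\le n\}}{\sqrt n}(h-m)(Z_i)+\frac{\sqrt n}M\{m(Z_i)-P_0h\}.$$

*Proof.* Put $e_q=\mathbb E[\mathbb B_qh\mid\mathcal H]-\mathbb B_qm$. By (A.2),
$$P^\xi h=\mathbb B_n(h-m)+\mathbb B_Mm+e_M-e_n+\sum_k(W_k-V_k)D_kh.$$
By conditional independence, the second moment of the last sum on $\Omega_\delta$ is at most $9\delta^2\mathrm{Var}(\mathbb B_nh)\le18\delta^2P_0h^2/n$. Since $\delta$ is arbitrary, this sum is $o_p(n^{-1/2})$.

Let $\omega_{qi}=\xi_i/\sum_{j\le q}\xi_j$, so that $\mathbb E\omega_{qi}^2\le2/q^2$. As $R_kh=R_km$,
$$e_q=\sum_{i\text{ anchor}}\omega_{qi}(h-m)(Z_i)-\sum_k\sum_{i\le q:\,Z_i\in C_k}\omega_{qi}\{m(Z_i)-R_km\}.$$
The terms of the first sum are independent and centered given the weights and all the $U_i$. Those of the second are independent and centered given the weights and $\mathcal G$. Using (A.1),
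$$\mathbb Ee_q^2\le\frac{CrP_0h^2}{q^2}+\frac Cq\,\mathbb E\sum_kp_k\mathrm{Var}_{R_k}(m).$$
The last expectation tends to zero. If $m$ is a continuous function of $U\in[0,1]$, this holds because $\max_kp_k\to0$ in probability. It extends to every $m$ by approximation in $L_2$, since $\{\sum_kp_k\mathrm{Var}_{R_k}(\cdot)\}^{1/2}$ is a seminorm bounded by the $L_2$ norm. Hence $e_n$ and $e_M$ are $o_p(n^{-1/2})$. The lemma follows from $q^{-1}\sum_{i\le q}\xi_i\to1$ and Slutsky's lemma. ∎

**Finite-dimensional limits.** The $\chi_i$ are independent, centered and $\mathcal D$-measurable, and they satisfy Lindeberg's condition. Since $h-m$ and $m$ are uncorrelated, $\sum_i\mathbb E\chi_i^2\to\Gamma(h,h)$. Also $\sum_i\chi_i^2\to\Gamma(h,h)$ and $\max_i|\chi_i|\to0$ in probability. Lemma A.3 gives
$$\sqrt n(\hat P-P_0)h=\sum_i\chi_i+o_p(1),\qquad\sqrt n(P^*-\hat P)h=\sum_i(\xi_i-1)\chi_i+o_p(1),$$
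with exponential $\xi_i$. Apply the Lindeberg theorem to the first sum, and conditionally on $\mathcal D$ to the second. Both limits are $\mathcal N(0,\Gamma(h,h))$. By Markov's inequality, a joint $o_p(1)$ term is conditionally negligible in probability. The Cramér–Wold device extends both limits to vector-valued $h$.

**Part (b).** Let $\mathcal F_\delta=\{f-f':f,f'\in\mathcal F,\ \mathrm{Var}_{P_0}(f-f')<\delta^2\}$. A Donsker class is totally bounded in this semimetric and satisfies
$$\lim_{\delta\downarrow0}\limsup_q\mathbb E\|\mathbb G_q^\xi\|_{\mathcal F_\delta}=0$$
for both choices of weights (van der Vaart and Wellner, 1996, Corollary 2.3.12 and Theorem 2.9.2, the latter with multipliers $\xi_i-1$). By Lemmas A.1 and A.2, each of the two processes $\mathbb H_n$ in (b) satisfies
$$\lim_{\delta\downarrow0}\limsup_n\mathbb E\min(2,\|\mathbb H_n\|_{\mathcal F_\delta})=0.$$
Together with the finite-dimensional limits, this proves the first claim and shows that $\mathbb G$ has uniformly continuous paths.

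For the second claim, replace each $f$ by a nearest point in a finite $\delta$-net. For any 1-Lipschitz function of $\mathbb H_n$ bounded by one, this changes the conditional expectation by at most $\mathbb E[\min(2,\|\mathbb H_n\|_{\mathcal F_\delta})\mid\mathcal D]$. Use the conditional limit on the net, and then let $\delta\downarrow0$.

**Part (a).** Put $\theta^\xi=\theta(P^\xi)$. By continuity, all suprema below may be taken over countable sets. Assumption 1(a) and the uniform law of large numbers give $q^{-1/2}\mathbb E\sup_\theta|\mathbb G_q^\xi\ell_\theta|\to0$. Lemma A.2 then gives $\sup_\theta|(P^\xi-P_0)\ell_\theta|=o_p(1)$, so $\theta^\xi\to\theta_0$ in probability.

Suppose $\{f_u:\|u\|\le b\}$ is $2L$-Lipschitz in $u$ and has envelope $F$. Apply the bracketing inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) to the functions $\xi(f_u-P_0f_u)$. For every $q$ it gives
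$$\mathbb E\sup_{\|u\|\le b}|\mathbb G_q^\xi f_u|\le C\int_0^{C\|F\|_2}\sqrt{d\log(2+Cb\|L\|_2/\varepsilon)}\,d\varepsilon. \tag{A.3}$$

First take $f_u=\ell_{\theta_0+u}-\ell_{\theta_0}$ and small $b$. The bound is $Cb$, so
$$\mathbb E\Big[\sup_{\|u\|\le b}|(P^\xi-P_0)f_u|\,1_\Omega\Big]\le Cb/\sqrt n.$$
Suppose $\theta^\xi$ is near $\theta_0$ and $2^{j-1}<\sqrt n\|\theta^\xi-\theta_0\|\le2^j$. By Assumption 1(c), the supremum with $b=2^j/\sqrt n$ is then at least $c4^j/n$. On $\Omega$ this has probability at most $C2^{-j}$. Summing over $j$ gives $\sqrt n(\theta^\xi-\theta_0)=O_p(1)$.

Next fix $b$ and take $f_u=\sqrt n(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})-u^\top g$. The envelope is at most $2bL$ and tends to zero almost surely, so the right side of (A.3) tends to zero. By Lemma A.2, uniformly over bounded $u$,
$$nP^\xi(\ell_{\theta_0+u/\sqrt n}-\ell_{\theta_0})=\tfrac12u^\top Ju+u^\top\sqrt n(P^\xi-P_0)g+o_p(1).$$
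Comparing the values at $\sqrt n(\theta^\xi-\theta_0)$ and at the minimizer of the quadratic yields
$$\sqrt n(\theta^\xi-\theta_0)=-J^{-1}\sqrt n(P^\xi-P_0)g+o_p(1).$$
This holds for both $\hat\theta$ and $\theta^*$, so the finite-dimensional limits with $h=g$ give the two limits in (a). The interval endpoints are then $c^\top\hat\theta\pm z(c^\top\Sigma c/n)^{1/2}+o_p(n^{-1/2})$, which gives the coverage. ∎

### A.3 Proof of Theorem 3.2

Write $\sigma^2=\mathrm{Var}_{P_0}(h)$, $\mu_k=R_kh$ and $\sigma_k^2=\mathrm{Var}_{R_k}(h)$.

**Part (a).** By (A.2) with unit weights, $\mathbb E[\hat Ph\mid\mathcal G]=\mathbb E[P_Mh\mid\mathcal G]$, so $\mathbb E[\hat Ph]=P_0h$. By (2.1), $(n+\alpha)\hat P=nP_n+\alpha\mathbb E[P_\eta\mid\mathcal D]$, so $\mathbb E[P_\eta h]=P_0h$ as well.

Put $N_k=M_k-n_k$, $N_0=M-n$ and $n_0=n-r+1$. Comparing the conditional variances of $\hat Ph$ and $P_Mh$ gives
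$$\mathrm{Var}(\hat Ph)=\frac{\sigma^2}M+\frac1{M^2}\,\mathbb E\sum_k\sigma_k^2\Big(N_k+\frac{N_k^2}{n_k}\Big).$$
Given $\mathcal A$, the counts $N_k\sim\mathrm{Bin}(N_0,p_k)$ and $n_k\sim1+\mathrm{Bin}(n-r,p_k)$ are independent, and $\mathbb E[1/n_k\mid\mathcal A]\le1/(n_0p_k)$. Thus
$$\mathbb E\Big[N_k+\frac{N_k^2}{n_k}\,\Big|\,\mathcal A\Big]\le\frac{N_0}{n_0}\{(n_0+N_0-1)p_k+1\}.$$
Now use $\sum_kp_k\sigma_k^2\le\sigma^2$, (A.1), and $n_0+N_0-1+r=M$. We obtain
$$\mathrm{Var}(\hat Ph)\le\sigma^2\,\frac{n_0+N_0}{Mn_0}\le\frac{\sigma^2}{n_0}.\qquad∎$$

For part (b) we need the within-block variance to concentrate, although $h$ is only measurable. Moving one of the first $r$ points can change many anchors, so the Efron–Stein inequality is not enough by itself.

**Lemma A.4.** *If $|h|\le1$, then $A=\sum_kp_k\sigma_k^2$ satisfies $\mathrm{Var}(A)\le C/r$ for an absolute constant $C$.*

*Proof.* We may assume $r\ge7$. Let $\psi(x,y)=(y-x)\mathrm{Var}(h\mid x<U<y)\in[0,y-x]$, and put $\psi_j=\psi(U_{(j-1)},U_{(j+1)})$. Then $\mathbb E\psi_j^2\le C/r^2$ and
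$$2A=\sum_{j=1}^r\psi_j-\sum_{j=1}^r(-1)^j\psi_j.$$
Deleting the point of rank $j$ and recomputing the first sum changes it by at most $3(U_{(j+2)}-U_{(j-2)})$, with indices truncated to $[0,r+1]$. By the Efron–Stein inequality, this sum has variance at most $C/r$.

In the second sum, discard the terms $j=1,r$, which have second moments $O(r^{-2})$, and expand the square. Pairs with $|l-j|\le2$ contribute $O(1/r)$. Each pair with $l\ge j+3$ corresponds to six sample indices that form two triples of consecutive order statistics.

Fix six indices. Condition on the event that they form two such triples, in a given order, and on their values. This determines $\psi_j\psi_l$. The other $r-6$ points are then independent and uniform outside the two intervals spanned by the triples. So the number $\nu=l-j-3$ of them between the triples is $\mathrm{Bin}(r-6,x)$ for some $x$, and conditionally
$$|\mathbb E(-1)^\nu|=|1-2x|^{r-6}\le\max(x,1-x)^{r-6}\le\Pr(\nu\in\{0,r-6\}).$$
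Summing over the six indices, the total contribution of these pairs is in absolute value at most
$$2\,\mathbb E\sum_{j=2}^{r-4}\psi_j\psi_{j+3}+2\,\mathbb E\psi_2\psi_{r-1}\le C/r.\qquad∎$$

**Part (b).** Constants now depend only on $t$ and $\kappa$, and we may assume that $n$ exceeds such a constant. Center $h$ so that $P_0h=0$, and put
$$\pi_n=n/M,\qquad w_k=M_k/M,\qquad u_k=n_k/n,\qquad\rho_k=w_k/u_k,$$
$$v=\pi_n\sigma^2+(1-\pi_n)A,\qquad v_1=\sum_k\rho_kw_k\sigma_k^2.$$
Since the blocks are intervals of $U$, we have $\kappa\le A\le v\le1$.

Let $\mathcal E\in\mathcal G$ be the event $\Omega$ for unit weights, so $\Pr(\mathcal E^c)\le C/\sqrt n$. On $\mathcal E$ we have $1/2\le\rho_k\le2$, $w_k/n_k\le2/n$ and $v_1\ge\kappa/3$. Write $x\approx y$ if $\mathbb E[|x-y|1_{\mathcal E}]\le C/\sqrt n$. Let $\mathbb E^*$ and $\mathrm{Var}^*$ denote moments given $\mathcal D$.

*Step 1: the posterior is nearly normal.* Let $(d_j)$ be Dirichlet with parameters $(a_j)$ summing to $a$, and let $F=\sum_jd_jx_j$. For continuously differentiable $\phi$,
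$$\mathbb E[(F-\mathbb EF)\phi(F)]=\frac1a\,\mathbb E\Big[\Big(\sum_jd_jx_j^2-F^2\Big)\phi'(F)\Big]. \tag{A.4}$$
To see this, write $d_j=y_j/\sum_ly_l$ with independent gamma variables $y_j$. Integration by parts gives $\mathbb E[(y_j-a_j)\phi(F)]=\mathbb E[d_j(x_j-F)\phi'(F)]$. Multiply by $x_j$, sum over $j$, and use the independence of $\sum_ly_l$ and $F$.

Let $H=\sqrt n(P^*-\hat P)h$, and let $\hat Q_k$ be the labeled empirical law in $C_k$. Split
$$(P^*-\hat P)h=\big(P^*h-\mathbb E^*[P^*h\mid Q_1,\dots,Q_K]\big)+\sum_kw_k(Q_k-\hat Q_k)h.$$
Apply (A.4) to $(\omega,W)$ in the first term, and to $Q_k$ in the $k$th summand, each time holding the other variables fixed. This gives
$$\mathbb E^*[H\phi(H)]=\mathbb E^*[T\phi'(H)],\qquad T=\pi_n\mathrm{Var}_{P^*}(h)+\sum_k(\rho_k-\pi_n)W_k\mathrm{Var}_{Q_k}(h). \tag{A.5}$$

On $\mathcal E$ we have $|T|\le3$. Taking $\phi(x)=x$, for $h$ and then for $h^2$, shows that $P^*h$ and $P^*h^2$ have posterior variances at most $3/n$. So the first term of $T$ has posterior variance at most $C/n$. The variables $(\rho_k-\pi_n)\mathrm{Var}_{Q_k}(h)$ are bounded, have posterior variances at most $C/n_k$, and are independent of each other and of $W$. Conditioning on them, the second term of $T$ has posterior variance at most $C/M+C\sum_kw_k^2/n_k\le C/n$.

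Let $\hat v=\mathbb E^*T$. Stein's bound (Nourdin and Peccati, 2012, Chapter 3) says that an identity of the form (A.5) puts $H$ within total variation distance $2\mathbb E^*|T-\hat v|/\hat v$ of $\mathcal N(0,\hat v)$. Therefore, on $\mathcal E\cap\{\hat v\ge\kappa/2\}$,
$$\big|\Pi(P^*h\le0)-\Phi\big(-\sqrt n\,\hat Ph/\sqrt{\hat v}\big)\big|\le C/\sqrt n, \tag{A.6}$$
and the same holds for $\Pi(P^*h<0)$.

*Step 2: the posterior variance.* Taking expectations of $T$, and using $\mathrm{Var}^*(P^*h)=\hat v/n$, gives
$$\Big(1+\frac1M\Big)\hat v=\pi_n\mathrm{Var}_{\hat P}(h)+\sum_k(\rho_k-\pi_n)w_k\frac{n_k}{n_k+1}\mathrm{Var}_{\hat Q_k}(h). \tag{A.7}$$
Part (a), applied to $h$ and $h^2$, gives $\mathrm{Var}_{\hat P}(h)\approx\sigma^2$.

On $\mathcal E$, changing one labeled non-anchor within its block changes each of the two terms on the right of (A.7) by at most $C/n$. By Efron–Stein, their variances given $\mathcal G$ are at most $C/n$. The conditional mean of the second term is
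$$\sum_k(\rho_k-\pi_n)w_k\frac{n_k-1}{n_k+1}\sigma_k^2=v_1-\pi_n\sum_kw_k\sigma_k^2+O(K/n).$$

Given $\mathcal A$, both $\sum_kw_k\sigma_k^2$ and $\sum_ku_k\sigma_k^2$ are, up to $O(r/n)$, averages of at least $n-r$ bounded i.i.d. variables with mean $A$. Hence both are $\approx A$. Moreover,
$$v_1=\sum_k(2w_k-u_k)\sigma_k^2+\sum_k\frac{(w_k-u_k)^2}{u_k}\sigma_k^2.$$
Binomial moments and $r^2\le4n$ give $\mathbb E[(w_k-u_k)^2\mid\mathcal A]\le C(p_k+1/n)/n$. On $\mathcal E$ we have $u_k\ge c(p_k+1/n)$, because $n_k\ge1$. So the last sum has expectation at most $CK/n$ on $\mathcal E$. We conclude that
$$v_1\approx A,\qquad\hat v\approx v. \tag{A.8}$$

In particular $\Pr(\hat v<\kappa/2)\le C/\sqrt n$. Put $\hat s=\max(\hat v,\kappa/2)^{1/2}$. By (A.6), it now suffices to prove, uniformly for $x$ in bounded sets, that
$$\Pr(\sqrt n\,\hat Ph\le x\hat s)=\Phi(x)+O(n^{-1/2}). \tag{A.9}$$

*Step 3: sampling within blocks.* Write $\sqrt n\,\hat Ph=\Lambda+\sqrt{v_1}\sum_i\zeta_i$, where $\Lambda=\sqrt n\,\mathbb E[P_Mh\mid\mathcal G]$ and
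$$\zeta_i=\sqrt{n/v_1}\,\frac{w_k}{n_k}\{h(Z_i)-\mu_k\}\qquad\text{for labeled }Z_i\in C_k.$$
Given $\mathcal G$, the $\zeta_i$ are independent and centered, with total variance one. On $\mathcal E$ we have $|\zeta_i|\le C/\sqrt n$.

We use the following bound of Chen and Shao (2007, Section 2). Let the $Z_i$ be independent, and let $\zeta=\sum_i\zeta_i$ be a sum of centered functions of the individual $Z_i$, with variance one. Let $\Delta$ be any function of all the $Z_i$, and let $\Delta_i$ be any function of the variables other than $Z_i$. Then, with an absolute constant $C$,
$$\sup_y|\Pr(\zeta+\Delta\le y)-\Phi(y)|\le C\sum_i\mathbb E|\zeta_i|^3+\mathbb E|\zeta\Delta|+\sum_i\mathbb E|\zeta_i(\Delta-\Delta_i)|.$$

Apply this given $\mathcal G$, with $\bar s=\mathbb E[\hat s\mid\mathcal G]$ and $\Delta=-x(\hat s-\bar s)/\sqrt{v_1}$. Obtain $\Delta_i$ by integrating out $Z_i$. By Step 2, on $\mathcal E$ we have $|\Delta-\Delta_i|\le C/n$ and $\mathbb E[\Delta^2\mid\mathcal G]\le C/n$. All three terms of the bound are thus $O(n^{-1/2})$. Hence
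$$\Pr(\sqrt n\,\hat Ph\le x\hat s\mid\mathcal G)\approx\Phi\Big(\frac{x\bar s-\Lambda}{\sqrt{v_1}}\Big)\approx\Phi\Big(\frac{x\sqrt v-\Lambda}{\sqrt A}\Big).$$
The second relation uses (A.8), the lower bounds on $v_1$ and $A$, and the boundedness of $\Phi'(y)$ and $y\Phi'(y)$.

*Step 4: block counts and anchors.* Let $\mu$ be the function equal to $\mu_k$ on $C_k$. Then
$$\Lambda=\Lambda_0+\frac{\sqrt n}M\sum_{r<i\le M}\mu(Z_i),\qquad\Lambda_0=\frac{\sqrt n}M\,\mathbb E\Big[\sum_{i\le r}h(Z_i)\,\Big|\,\mathcal A\Big].$$
Here $\mathbb E\Lambda_0=0$ and $\mathbb E\Lambda_0^2\le r/n$. Given $\mathcal A$, the difference $\Lambda-\Lambda_0$ is a sum of centered i.i.d. terms bounded by $\sqrt n/M$. Its variance is
$$\frac{n(M-r)}{M^2}(\sigma^2-A)=v-A+O(r/n).$$

The function $\Phi(\cdot/\sqrt A)$ has three derivatives bounded in terms of $\kappa$. Lindeberg's replacement therefore lets us substitute a $\mathcal N(0,v-A)$ variable for $\Lambda-\Lambda_0$, at a cost of at most $C(n^{3/2}/M^2+r/n)\le C/\sqrt n$. Integrating out this variable and applying Taylor's formula gives
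$$\begin{aligned}\Pr(\sqrt n\,\hat Ph\le x\hat s)&=\mathbb E\,\Phi(x-\Lambda_0/\sqrt v)+O(n^{-1/2})\\&=\Phi(x)-\Phi'(x)\,\mathrm{Cov}(\Lambda_0,v^{-1/2})+O(n^{-1/2}).\end{aligned}$$
Since $v^{-1/2}$ is a Lipschitz function of $A\in[\kappa,1]$, Lemma A.4 bounds the covariance by $C\sqrt{r/n}\cdot r^{-1/2}=C/\sqrt n$. This proves (A.9). ∎

### A.4 Proof of Theorem 3.3

Let $b=\{n'P_{n'}(E)+\alpha P_\eta(E)\}/a$. Given $\mathcal D$ and $b$, the law of $P^*(E)$ is $\mathrm{Beta}(ab,a(1-b))$, with variance at most $1/(4a)$. Its Kolmogorov distance from $\mathcal N(b,b(1-b)/a)$ tends to zero uniformly for $b$ in compact subsets of $(0,1)$.

(a) Consistency and the variance bound give $b\to\theta_0$ in probability. Fix $0<x<z$. Every interval of length $2x\sqrt{\theta_0(1-\theta_0)/a}$ then has probability at most $2\Phi(x)-1+o_p(1)$ given $\mathcal D$ and $b$, uniformly in its location. The bound survives averaging over $b$ given $\mathcal D$, and $2\Phi(x)-1<1-\beta$.

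(b) Now $b$ is a function of $\mathcal D$. Fix $\varepsilon>0$ and let $\varphi(x)=2\arcsin\sqrt x$. Suppose $\theta\in I_n\cap[\varepsilon,1-\varepsilon]$. Chebyshev's inequality gives $|b-\theta|\le C/\sqrt a$. The normal approximation then gives
$$|\varphi(\theta)-\varphi(b)|\le(z+o(1))/\sqrt a,$$
with a nonrandom $o(1)$.

Give $\theta$ the uniform distribution. The law of the unlabeled covariates does not depend on $\theta$. So $\theta\mid\mathcal D\sim\mathrm{Beta}(j+1,n-j+1)$, where $j$ counts all labeled points in $E$. Consequently $\sqrt n\{\varphi(\theta)-\varphi(j/n)\}$ is asymptotically standard normal given $\mathcal D$, in probability. It therefore lies in a $\mathcal D$-measurable interval of half-length $z\sqrt\rho+o(1)$ with probability at most $2\Phi(z\sqrt\rho)-1+o(1)$. The integral in (b) exceeds this bound by at most $2\varepsilon$. Let $\varepsilon\downarrow0$. ∎

### A.5 Proof of Proposition 4.1

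The map uses $S$ only through ranks, so we may take $S$ uniform and $\tilde\theta=\tau$. Put $h=1\{Y\le\theta_0\}$ and $\tilde h=1\{S\le\tau\}$, and let $P_n^\dagger$ be the bootstrap empirical law. With probability tending to one, a prediction is mapped into $(-\infty,\theta_0]$ exactly when it is less than
$$s^\dagger=\inf\{x:G^\dagger(x)>F^\dagger(\theta_0)\}.$$
The process $\sqrt n\{G^\dagger(x)-x\}$ is tight and asymptotically equicontinuous, by Donsker's theorem and its bootstrap version (Bickel and Freedman, 1981). Hence $s^\dagger=\tau+P_n^\dagger(h-\tilde h)+o_p(n^{-1/2})$. Also $P_\eta h=s^\dagger+O_p(N^{-1/2})$.

Given $\mathcal D$ and $P_\eta$, the variable $P^*h$ is beta distributed with total mass $n(1+\gamma)$ and mean $(P_nh+\gamma P_\eta h)/(1+\gamma)$. Therefore
$$(1+\gamma)\sqrt n(P^*h-\tau)=T_1+T_2+T_3+o_p(1),$$
where
$$T_1=\sqrt n(P_n-P_0)\{h+\gamma(h-\tilde h)\},\qquad T_2=\gamma\sqrt n(P_n^\dagger-P_n)(h-\tilde h),$$
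and $T_3$ is the scaled, centered beta fluctuation.

Measure variances in units of $\tau(1-\tau)$. The term $T_1$ is $\mathcal D$-measurable and asymptotically centered normal, with variance $1+2\gamma(1+\gamma)(1-\varrho)$. Given $\mathcal D$, the terms $T_2$ and $T_3$ are asymptotically independent centered normals, with variances $2\gamma^2(1-\varrho)$ and $1+\gamma$. Thus
$$\Pi(\theta^*\le\theta_0)=\Pi(P^*h\ge\tau)=\Phi\left(\frac{T_1}{\sqrt{\tau(1-\tau)\{1+\gamma+2\gamma^2(1-\varrho)\}}}\right)+o_p(1).$$
Up to events of vanishing probability, the interval covers $\theta_0$ exactly when this quantity lies between $\beta/2$ and $1-\beta/2$. This gives the stated limit. The numerator under its square root exceeds the denominator by $\gamma(2\varrho-1)$, which proves the last claim. ∎
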